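# Beyond the oracle: the exact efficiency bound for high dimensional Gaussian partially linear varying coefficient errors-in-variables models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable selection procedures for errors-in-variables models are usually judged against an oracle that applies bias-corrected least squares to the relevant covariates and discards the others. We determine how far this oracle can be improved. The errors are normal, the measurement error covariance is known and nonsingular, and the number of relevant covariates is fixed. For Gaussian designs whose spectra are bounded away from zero and infinity and satisfy a convergence condition, we find the exact asymptotic minimax covariance for every limit of $p/n$ in $[0,\infty]$. The lower bound applies to all estimators. An explicit estimator attains it without knowing the design covariance. When the relevant and discarded covariates remain correlated after the measurement errors are standardized, the oracle is efficient if and only if $p/n\to\infty$. At every finite limit of $p/n$, its variance can exceed the bound by an arbitrarily large factor.

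**Keywords:** High dimensionality, Measurement error, Oracle property, Minimax lower bound, Many instruments.

**2000 AMS Classification:** 62G20, 62C20, 62J05

## 1. Introduction

Partially linear varying coefficient models combine a linear effect with effects that change along an index variable. The data are $n$ independent observations from

$$Y_i=X_i^\top\beta+Z_i^\top\alpha(T_i)+\varepsilon_i,\tag{1.1}$$

where $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$, and $\alpha(\cdot)$ is unknown. In the errors-in-variables version, $X_i$ is seen only through

$$W_i=X_i+U_i,\tag{1.2}$$

and $\Sigma_U=\mathrm{Cov}(U_i)$ is known. We write $\beta=(\beta_I^\top,0^\top)^\top$ with $\beta_I\in\mathbb R^s$, and split $X$, $W$ and $U$ into parts $I$ and $II$ accordingly.

Wang and Xue [24] proved that penalized bias-corrected profile least squares has the oracle property when $p^5/n\to0$. That is, it behaves like the bias-corrected estimator computed from $(Y,W_I,Z,T)$ alone. Oracles fitted to the true submodel are also the benchmark in [14, 16, 25]. For $p\gg n$, convergence rates are given in [15] and minimax rates in [3], both up to constants. Leeb and Pötscher [13] criticize the oracle property because it does not hold uniformly. Our question concerns the benchmark itself.

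With measurement error, a covariate whose coefficient is zero can still serve as an instrument for $X_I$. Instruments are a classical remedy for measurement error [9], but here there may be more of them than observations. In the many-instrument asymptotics of [2], efficiency is studied in [1, 6, 10]. Those papers have fewer instruments than observations, and the optimality results of [1, 6] concern procedures that use the instruments only through their linear span. Random effects and regularized procedures appear in [4, 5, 11], and Dicker [8] finds the exact minimax risk of high dimensional regression for isotropic designs. We know of no attained efficiency bound that covers all estimators, a general unknown design covariance, and all ratios $p/n$.

The goal of this paper is to give such a bound. Throughout, $s$ is fixed, the errors are normal and $\Sigma_U$ is nonsingular. We first construct an estimator that is asymptotically no worse than the oracle, for any $p$ and under a weak condition on the design. For Gaussian designs with bounded and convergent spectra, we then compute its worst-case limiting risk and prove that no estimator does better. The bound is an explicit integral against a Marchenko–Pastur law. It shows that, unless the standardized covariates in $I$ and $II$ are asymptotically uncorrelated, the oracle is efficient exactly when $p/n\to\infty$. The possible gain is largest in the range of $p$ considered in [24].

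The main technical step is Lemma 6.3. It shows that, when the design covariance has an unknown orientation, no nonlinear use of $W_{II}$ improves asymptotically on shrinkage along its sample principal components.

The estimator and the main results are in Section 2. Section 3 comments on implementation, and Section 4 evaluates the bound in examples. Section 5 is a discussion. The proofs are in Section 6.

*Notation:* Bold letters denote data matrices, with observations in rows. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $\delta_t$ for a point mass. The positive constants $c$ and $C$ do not depend on $n$. A *loss* is a bounded continuous function $\ell:\mathbb R^s\to[0,\infty)$ with convex symmetric sublevel sets. We put $\ell^*(\Psi)=\int\ell\,dN(0,\Psi)$.

## 2. Methods and results

**2.1. A blockwise bias-corrected estimator.** Let $L_U$ be the lower triangular Cholesky factor of $\Sigma_U$. Replacing $(X,W,\beta)$ by $(L_U^{-1}X,L_U^{-1}W,L_U^\top\beta)$ keeps the last $p-s$ coefficients zero and changes $\beta_I$ by a known invertible map. We therefore take $\Sigma_U=I_p$, and all conditions refer to these standardized coordinates. Like the oracle, we treat the set of relevant covariates as known; see Section 3.

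First remove the varying coefficient part. Divide $[0,1]$ into $L=\lceil n^{2/3}\rceil$ equal intervals $\mathcal T_k$, and put $n'=n-qL$. Let $Q$ be an $n\times n'$ matrix, depending only on $(\mathbf Z,\mathbf T)$, whose columns are orthonormal and orthogonal to the $qL$ vectors $(Z_{ij}1\{T_i\in\mathcal T_k\})_{i\le n}$.

Next rotate the sample. Let $u_1,\dots,u_{n'}$ be orthonormal eigenvectors of $Q^\top\mathbf W_{II}\mathbf W_{II}^\top Q$, ordered by eigenvalue and chosen as functions of this matrix. Put
$$y_i=\mathbf Y^\top Qu_i,\qquad w_i=\mathbf W_I^\top Qu_i .$$
Split $\{1,\dots,n'\}$ into $K$ consecutive blocks whose sizes differ by at most one. For a block $B$, let $\omega_B=|B|/n'$, and let $\langle\cdot\rangle_B$ denote the average over $B$.

The rotated errors have the same variance in every block, but the rotated true covariates need not. We exploit this difference, as in identification through heteroskedasticity [18]. For $\theta=(b,\sigma^2)\in\mathbb R^{s+1}$ define
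$$v(\theta)=\sigma^2+\|b\|^2,\qquad N_\pm(\theta)=I_s\pm\frac{bb^\top}{v(\theta)},$$
$$e_i(\theta)=y_i-w_i^\top b,\qquad \Delta_i(\theta)=w_i+\frac{b\,e_i(\theta)}{v(\theta)}.$$
Up to a linear map, $\Delta_i$ is the sufficient statistic of Stefanski and Carroll [22].

The oracle estimator is
$$\tilde\beta_I=\Big(\sum_iw_iw_i^\top-n'I_s\Big)^{-1}\sum_iw_iy_i .$$
It does not depend on $\mathbf W_{II}$. Complete it to $\tilde\theta=(\tilde\beta_I,\tilde\sigma^2)$ so that $\tilde v=v(\tilde\theta)$ equals the mean of the squared residuals. Set
$$\hat\Omega_B=\langle\Delta_i(\tilde\theta)\Delta_i(\tilde\theta)^\top\rangle_B,\qquad \hat J_B=\big(\hat\Omega_B-N_-(\tilde\theta),\ \tilde\beta_I/\tilde v\big),$$
$$\hat{\mathcal I}=\frac1{\tilde v}\sum_B\omega_B\hat J_B^\top\hat\Omega_B^{-1}\hat J_B+\mathrm{diag}\Big(0,\dots,0,\frac1{2\tilde v^2}\Big).$$
The proposed estimator $\hat\beta_I$ consists of the first $s$ coordinates of

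$$\hat\theta=\tilde\theta+\hat{\mathcal I}^{-1}\frac1{\tilde v}\sum_B\omega_B\hat J_B^\top\hat\Omega_B^{-1}\langle\Delta_i(\tilde\theta)e_i(\tilde\theta)\rangle_B.\tag{2.1}$$

Let $\hat\Psi$ be the upper left $s\times s$ block of $\hat{\mathcal I}^{-1}$.

**2.2. Asymptotic properties.** The model may change with $n$, but $s$ and $q$ are fixed. The first theorem uses three conditions.

(C1) $\varepsilon\sim N(0,\sigma_n^2)$, $U\sim N(0,I_p)$ and $(X,Z,T)$ are independent. Moreover, $\theta_n=(\beta_I,\sigma_n^2)\to\theta_0=(\beta_0,\sigma_0^2)$ with $\sigma_0^2>0$.

(C2) $T\in[0,1]$, $\mathrm E\|Z\|^2\le C$, and $\alpha$ is Lipschitz with constant $C$. Also $K\to\infty$ and $K^4/n\to0$.

(C3) $n^{-1}\mathbf X_I^\top QQ^\top\mathbf X_I\xrightarrow{P}A$, a positive definite matrix.

Write $v$ and $N_\pm$ for the values at $\theta_0$, and define

$$\Psi(R)=v\big\{A-N_++N_+(R+N_+)^{-1}N_+\big\}^{-1}.\tag{2.2}$$

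On $0\preceq R\preceq A$ this map is increasing and injective. Its extreme values are
$$\Psi(0)=vA^{-1},\qquad\Psi(A)=A^{-1}\{v(A+I_s)+\beta_0\beta_0^\top\}A^{-1}.$$
The second is the oracle's sandwich covariance, as in Theorem 2.2 of [24].

**2.1. Theorem.** *(Validity). Suppose (C1)–(C3) hold, with no restriction on $p$. Then $\sqrt n(\tilde\beta_I-\beta_I)\xrightarrow{D}N(0,\Psi(A))$, whereas*
$$\sqrt n\,\hat\Psi^{-1/2}(\hat\beta_I-\beta_I)\xrightarrow{D}N(0,I_s),\qquad \hat\Psi\preceq\Psi(A)+o_P(1).$$

The exact bound requires a Gaussian design.

(C4) $X=M(T)Z+X^0$, where $X^0\sim N(0,\Sigma_1)$ is independent of $(Z,T)$. The matrix function $M$ is Lipschitz in operator norm with constant $C$, and $cI_p\preceq\Sigma_1\preceq CI_p$.

Let $\Sigma_{11},\Sigma_{12},\Sigma_{21},\Sigma_{22}$ be the blocks of $\Sigma_1$, and put $r=p-s$. Let $(t_j,\phi_j)$ be the eigenpairs of $\Sigma_V=\Sigma_{22}+I_r$, and put $\Pi=\Sigma_V^{-1}\Sigma_{21}$. Define

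$$H_n=\frac1r\sum_j\delta_{t_j},\qquad \mu_n=\sum_jt_j\,\Pi^\top\phi_j\phi_j^\top\Pi\ \delta_{t_j}.\tag{2.3}$$

The matrix measure $\mu_n$ records how much of $\Sigma_{11}$ each population principal component of the discarded covariates explains.

(C5) $p\to\infty$, $p/n\to\gamma\in[0,\infty]$ and $\Sigma_{11}\to A$. Also $H_n\to H$ and $\mu_n\to\mu$ weakly.

A sequence of models satisfying (C1), (C2), (C4) and (C5) is said to have *type* $(\gamma,A,H,\mu,\theta_0)$. Such a sequence also satisfies (C3). The unexplained covariance $R_0=A-\mu(\mathbb R)$ is positive definite, and $\mu=0$ if and only if $\|\Sigma_{21}\|\to0$.

For $\gamma<\infty$ and $z\in\mathbb C^+$, let $m(z)$ be the unique solution in $\mathbb C^+$ of

$$z=-\frac1m+\gamma\int\frac{t\,dH(t)}{1+tm}.\tag{2.4}$$

By [20, 21], $m$ is the Stieltjes transform of a compactly supported law $F$ on $[0,\infty)$, and it extends continuously to $\lambda>0$. The law $F$ has mass $(1-\gamma)_+$ at zero and density $\pi^{-1}\mathrm{Im}\,m(\lambda)$ on $(0,\infty)$. Put $P(0)=0$, and where this density is positive put
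$$P(\lambda)=\int\frac{d\mu(t)}{|1+tm(\lambda)|^2}.$$
Up to normalization, the integrand is the eigenvector overlap kernel of Ledoit and Péché [12]. For $\Omega\succ0$ define

$$\Phi(\Omega)=\begin{cases}\displaystyle\int\{\Omega+P(\lambda)\}^{-1}dF(\lambda),&\gamma<\infty,\\[2mm] \{\Omega+\mu(\mathbb R)\}^{-1},&\gamma=\infty,\end{cases}\qquad R_\gamma=\{\Phi(N_-+R_0)\}^{-1}-N_-.\tag{2.5}$$

This agrees with $R_0$ at $\gamma=0$, and $R_\infty=A$.

**2.2. Theorem.** *(Exact efficiency bound). Fix a loss $\ell$, a sequence of dimensions $p=p_n$, and a type realized by at least one sequence of models.*

*(i) For any estimators $\check\beta_I$, which may use the type and the set of relevant covariates, there is a sequence of models of this type along which*
$$\liminf_{n\to\infty}\mathrm E\,\ell\{\sqrt n(\check\beta_I-\beta_I)\}\ge\ell^*\{\Psi(R_\gamma)\}.$$

*(ii) Along every sequence of models of this type, the estimator (2.1) satisfies*
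$$\limsup_{n\to\infty}\mathrm E\,\ell\{\sqrt n(\hat\beta_I-\beta_I)\}\le\ell^*\{\Psi(R_\gamma)\}.$$

The estimator does not use the type, so it is asymptotically minimax for all types at once.

**2.3. Corollary.** *(Efficiency of the oracle). For every type,*
$$vA^{-1}\prec\Psi(R_0)\preceq\Psi(R_\gamma)\preceq\Psi(A).$$
*Suppose $\mu\ne0$. Then $\Psi(R_\gamma)=\Psi(A)$ if and only if $\gamma=\infty$, and $\Psi(R_\gamma)=\Psi(R_0)$ if and only if $\gamma=0$. If $\mu(\mathbb R)\succ0$ and $\gamma<\infty$, then $\Psi(R_\gamma)\prec\Psi(A)$.*

The simulations in [24] use two oracles. One observes $X_I$ and has covariance $\sigma_0^2A^{-1}$. The other is the bias-corrected oracle above. When $\mu(\mathbb R)\succ0$ and $\gamma<\infty$, the best attainable covariance lies strictly between the two.

## 3. Issues in practical implementation

**3.1. Unknown support.** The set of relevant covariates may be replaced by any estimate that is correct with probability tending to one, even one computed from the same data. Theorems 2.1 and 2.2(ii) remain true, because the two versions of (2.1) agree on that event. Thus (2.1) can follow the penalized procedure of [24] whenever that procedure selects consistently.

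**3.2. Computation and tuning.** The estimator needs one eigendecomposition and no iteration. The choice $K=\lceil n^{1/5}\rceil$ satisfies (C2). Standard errors are obtained from $\hat\Psi/n$.

## 4. Numerical examples

The values below come from the limiting formulas, not from simulation. We take $s=1$.

First let $H=\delta_t$ and $\mu=E\delta_t$ with $E>0$, and let $0<\gamma<\infty$. Multiplying (2.4) by $m$ and taking imaginary parts gives $P(\lambda)=E\lambda/(\gamma t)$. Put $\Omega=N_-+R_0$ and evaluate (2.4) at $z=-\gamma t\Omega/E$. This gives $R_\gamma=R_0+x$, where $x$ is the positive root of
$$Ex=\gamma(E-x)(\Omega+x).$$

**Table 1.** Asymptotic variances for $A=\beta_0=\sigma_0^2=1$, $t=6$ and $E=0.8$

| $\gamma$ | 0 | 0.1 | 0.5 | 1 | 2 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Oracle, $\Psi(A)$ | 5 | 5 | 5 | 5 | 5 | 5 | 5 |
| Bound, $\Psi(R_\gamma)$ | 2.43 | 2.59 | 3.23 | 3.75 | 4.23 | 4.82 | 5 |

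The gain persists for $\gamma>1$, where the discarded covariates span the whole sample space and their span carries no information.

Next fix any $\gamma<\infty$, and let $H=\delta_2$ and $\mu=(A/2)\delta_t$ with $t>2$. This describes a design with one exceptional eigenvalue. As $t\to\infty$, we have $P\to0$ almost everywhere with respect to $F$, so $R_\gamma\to A/2$. By (2.2),
$$\frac{\Psi(A)}{\Psi(R_\gamma)}\ge\frac{(A-R_\gamma)(A+1)}{A^2}\longrightarrow\frac{A+1}{2A}.$$
The oracle's inefficiency is therefore unbounded as the reliability $A/(A+1)$ decreases.

## 5. Discussion

In the Gaussian model studied here, the oracle property implies efficiency only if $\mu=0$ or $p/n\to\infty$. Otherwise the discarded covariates should be reused, and (2.5) gives their exact value.

The results have three limitations. We keep $s$ fixed, whereas [24] lets it grow. The lower bound applies to any larger model that contains ours, but attainment is proved only for normal errors. Finally, the bound allows the eigenvectors of $\Sigma_{22}$ to be arbitrary. It does not exclude further gains when $\Sigma_1$ is known to be banded or to have a sparse inverse.

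## 6. Proofs

We begin with three lemmas. For $h=(h_1,h_2)\in\mathbb R^s\times\mathbb R$, put $l_h=h_2\beta_0/v-N_-h_1$. Define the symmetric matrix $\mathcal I(R)$ by

$$h^\top\mathcal I(R)h=\frac{h_1^\top(A+N_-)h_1+2h_1^\top l_h+l_h^\top(N_-+R)^{-1}l_h}{v}+\frac{h_2^2}{2v^2}.\tag{6.1}$$

**6.1. Lemma.** *If $0\preceq R\preceq A$, then $\mathcal I(R)\succ0$, and the upper left $s\times s$ block of $\mathcal I(R)^{-1}$ is $\Psi(R)$.*

*Proof.* Completing the square shows that $v$ times (6.1) equals
$$h_1^\top(A-R)h_1+(Rh_1+h_2\beta_0/v)^\top(N_-+R)^{-1}(Rh_1+h_2\beta_0/v)+\frac{h_2^2}{2v}.$$
This is positive for $h\ne0$. Since $N_-+2\beta_0\beta_0^\top/v=N_+$, its minimum over $h_2$ is
$$h_1^\top\{A-R+R(R+N_+)^{-1}R\}h_1 .$$
The matrix in braces equals the one in (2.2). □

In the next two lemmas, $\mathbf V$ is an $n\times r$ matrix with independent $N(0,\Sigma_V)$ rows, where $I_r\preceq\Sigma_V\preceq CI_r$, $r\to\infty$ and $r/n\to\gamma$. We write $(d_i,u_i)$ for the eigenpairs of $\mathbf V\mathbf V^\top/n$.

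**6.2. Lemma.** *Let $\gamma<\infty$, and let $\Sigma_V$ and $\Pi$ be deterministic, with the measures (2.3) converging to $H$ and $\mu$. Let $\mathbf D=\mathbf V\Pi+\mathbf E$, where $\mathbf E$ is independent of $\mathbf V$ and has independent centered normal rows with a common covariance tending to $\Omega\succ0$.*

*(a) There is a compactly supported positive matrix measure $\nu$, determined by $(\gamma,H,\mu)$, such that, weakly in probability,*
$$\frac1n\sum_i\delta_{d_i}\to F,\qquad\frac1n\sum_i\mathbf D^\top u_iu_i^\top\mathbf D\,\delta_{d_i}\to\nu+\Omega F .$$
*The part of $\nu$ that is absolutely continuous with respect to $F$ has density $P$. With $\bar\lambda=\int\lambda\,dF$,*

$$\nu(\mathbb R)=\mu(\mathbb R),\qquad\int(\lambda-\bar\lambda)\,d\nu=\int t\,d\mu.\tag{6.2}$$

*(b) For $x\in\mathbb R^s$, with the supremum taken over bounded Lipschitz functions $a:\mathbb R\to\mathbb R^s$,*

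$$x^\top\Phi(\Omega)x=\sup_a\Big\{2x^\top\!\int a\,dF-\int a^\top d(\nu+\Omega F)\,a\Big\}.\tag{6.3}$$

*(c) Let $H'$ be a law on $[1,C]$. If $H$ is replaced by $H^\eta=(1-\eta)H+\eta H'$ and $\mu$ is kept fixed, the resulting $\Phi^\eta(\Omega)$ tends to $\Phi(\Omega)$ as $\eta\downarrow0$.*

*Proof.* (a) For $\gamma>0$, the first limit is the theorem of [20]. Theorem 1 of [19] gives, for $z\in\mathbb C^+$ and bounded deterministic vectors $a,b$,
$$a^\top\big\{(\mathbf V^\top\mathbf V/n-z)^{-1}+z^{-1}(I_r+m(z)\Sigma_V)^{-1}\big\}b\xrightarrow{P}0.$$
Both facts also hold for $\gamma=0$, since then $\|\mathbf V^\top\mathbf V/n-\Sigma_V\|\xrightarrow{P}0$ and $m(z)=-1/z$. Hence
$$\frac1n(\mathbf V\Pi)^\top(\mathbf V\mathbf V^\top/n-z)^{-1}\mathbf V\Pi=\Pi^\top\{I_r+z(\mathbf V^\top\mathbf V/n-z)^{-1}\}\Pi\xrightarrow{P}\int\frac{m(z)\,d\mu(t)}{1+tm(z)}.$$
Since $\max_id_i\le C$ with probability tending to one, the limit is the Stieltjes transform of a compactly supported measure $\nu$. Given $\mathbf V$, Chebyshev's inequality shows that $\mathbf E$ contributes $\Omega F$ and that the cross terms vanish.

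The identity $\mathrm{Im}\{m/(1+tm)\}=\mathrm{Im}\,m/|1+tm|^2$ identifies the density on $(0,\infty)$. If $\gamma<1$, then $|m(\mathrm iy)|\to\infty$ as $y\downarrow0$. The transform of $\nu$ then stays bounded, so $\nu(\{0\})=0$. Finally, the transform of $\nu-\mu(\mathbb R)F$ is $-z^{-2}\int t\,d\mu+O(|z|^{-3})$ at infinity, which gives (6.2).

(b) Among bounded measurable $a$, the maximum is attained by taking $a=(\Omega+P)^{-1}x$, except on an $F$-null set carrying the singular part of $\nu$, where we take $a=0$. Bounded Lipschitz functions are dense in $L^2(F+\mathrm{tr}\,\nu)$.

(c) Fix $\lambda>0$ with $\mathrm{Im}\,m(\lambda)>0$, and a sufficiently small disc in $\mathbb C^+$ around $m(\lambda)$. By Rouché's theorem, equation (2.4) for $H^\eta$ and $z=\lambda+\mathrm iy$ has a root in this disc for all small $\eta,y>0$. By uniqueness, the root is $m^\eta(\lambda+\mathrm iy)$. Thus $m^\eta(\lambda)\to m(\lambda)$.

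Consequently $P^\eta$ and the density of $F^\eta$ converge wherever $F$ has positive density. The atoms at zero agree, so $F^\eta\to F$ in total variation by Scheffé's argument. The integrands in (2.5) are bounded by $\Omega^{-1}$, and the claim follows. □

We now put a prior on the design. Take deterministic $t_j\in[1,C]$ and $s\times s$ matrices $0\preceq\Gamma_j\preceq CI_s$ such that

$$\frac1r\sum_j\delta_{t_j}\to H,\qquad\frac1r\sum_jt_j\Gamma_j\delta_{t_j}\to\mu.\tag{6.4}$$

Let $O$ be a Haar orthogonal matrix of order $r$. Independently, let $\Pi_0$ have independent rows with laws $N(0,\Gamma_j/r)$. Set

$$\Sigma_V=O\,\mathrm{diag}(t_j)\,O^\top,\qquad\Pi=O\Pi_0.\tag{6.5}$$

By the law of large numbers, $\mu_n\to\mu$ in probability. Draw $\mathbf V$ given $\Sigma_V$. Let $\mathbf G$ be independent of all these, with independent $N(0,\Omega^{-1})$ rows, and put
$$\mathbf D=\mathbf V\Pi+\mathbf G\Omega,\qquad\mathcal F=\sigma(\mathbf V,\mathbf D).$$
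A bar over a random vector or matrix denotes its conditional expectation given $\mathcal F$.

**6.3. Lemma.** *Under this prior, for every $\gamma\in[0,\infty]$ and $\Omega\succ0$:*

*(a) $n^{-1}\bar{\mathbf G}^\top\bar{\mathbf G}\to\Phi(\Omega)$ in $L^1$;*

*(b) $\|\mathrm{Cov}(\mathrm{vec}\,\mathbf G\mid\mathcal F)\|=o_P(n)$.*

The proof of (a) uses integration by parts on the orthogonal group, a standard tool for matrix integrals [7]. The proof of (b) uses a weak extra observation, in the spirit of [17].

*Proof.* Multiplying $\mathbf D$ on the right by $\Omega^{-1/2}$, we may assume $\Omega=I_s$. Since $n^{-1}\|\bar{\mathbf G}\|_F^2$ is bounded in $L^2$, convergence in probability suffices for (a). Steps 1–3 treat $0<\gamma<\infty$.

*Step 1: two identities.* Write $\mathbf V=\sum_{d_i>0}\sqrt{nd_i}\,u_if_i^\top$, and put
$$\Theta_{ij}=f_i^\top\Sigma_V^{-1}f_j,\quad\rho_i=\sqrt n\,\Pi^\top f_i,\quad D_i=\mathbf D^\top u_i,\quad G_i=\mathbf G^\top u_i,\quad a_i=\sqrt{d_i}\,D_i.$$
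Then $D_i=\sqrt{d_i}\rho_i+G_i$. Given $\mathcal F$ and $\Pi_0$, the log density of $O$ with respect to Haar measure is, up to a constant,
$$-\frac12\sum_id_i(n\Theta_{ii}+\|\rho_i\|^2)+\sum_ia_i^\top\rho_i.$$
Multiply $O$ on the left by a rotation in the plane of $f_i$ and $f_j$. With a suitable orientation, the derivatives at angle zero are
$$\dot\rho_i=\rho_j,\quad\dot\rho_j=-\rho_i,\quad\dot\Theta_{ii}=2\Theta_{ij}=-\dot\Theta_{jj},\quad\dot\Theta_{ij}=\Theta_{jj}-\Theta_{ii}.$$
By invariance of Haar measure, the derivative of the log density has conditional mean zero. Therefore

$$a_i^\top\bar\rho_j-\bar\rho_i^\top a_j=\mathrm E(\mathcal C_{ij}\mid\mathcal F),\qquad\mathcal C_{ij}=(d_i-d_j)(n\Theta_{ij}+\rho_i^\top\rho_j).\tag{6.6}$$

Given $\mathbf V$ alone, the log density of $O$ is $-\frac n2\sum_id_i\Theta_{ii}$ plus a constant. Apply the same invariance to the product of $\Theta_{ij}$ and this density. With $\vartheta_i=\mathrm E(\Theta_{ii}\mid\mathbf V)\in[0,1]$, we get

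$$\vartheta_j-\vartheta_i=n(d_i-d_j)\,\mathrm E(\Theta_{ij}^2\mid\mathbf V).\tag{6.7}$$

In particular, $\vartheta_i$ is monotone in $d_i$.

*Step 2: the posterior mean is nearly linear on short spectral intervals.* Work on the event $\max_id_i\le C_0$, whose probability tends to one for large $C_0$. Fix $0<\epsilon<\lambda_0<1$. Partition $(\lambda_0,C_0]$ into finitely many intervals of length at most $\epsilon$, choosing all endpoints to avoid the atoms of $\nu$.

To each interval $\mathcal J$ with $F(\mathcal J)>0$, attach the index set $B=\{i:d_i\in\mathcal J\}$. Let $a_B,\rho_B,D_B,G_B$ be the corresponding $|B|\times s$ matrices, and let $\mathcal C_B=(\mathcal C_{ij})_{i,j\in B}$. Let $o_B$ be the oscillation of $\vartheta_i$ on $B$. Monotonicity gives $\sum_Bo_B\le1$.

Given $(\mathbf V,O)$, the matrices $a_B$ and $\rho_B$ are centered Gaussian, with covariance operators of norm at most $C$. Hence, by (6.7),

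$$\begin{aligned}\mathrm E(\|\mathcal C_Ba_B\|_F^2\mid\mathbf V)&\le C\sum_{i,j\in B}n^2(d_i-d_j)^2\,\mathrm E(\Theta_{ij}^2\mid\mathbf V)+C\epsilon^2|B|^3\\&\le C|B|^2(n\epsilon\,o_B+\epsilon^2|B|).\end{aligned}\tag{6.8}$$

Let $\mathcal P_B$ be the projection onto the orthogonal complement of the columns of $a_B$. Write (6.6) as a matrix identity on $B$, and multiply it by $\mathcal P_B$ on the left and by $a_B$ on the right. This gives
$$\mathcal P_B\bar\rho_B\,(a_B^\top a_B)=-\mathcal P_B\,\mathrm E(\mathcal C_Ba_B\mid\mathcal F).$$
By Lemma 6.2(a), applied conditionally on the prior draw, $a_B^\top a_B\succeq\frac12\lambda_0|B|I_s$ for all $B$ with probability tending to one. On that event, (6.8) and Jensen's inequality bound $\sum_B\|\mathcal P_B\bar\rho_B\|_F^2$ by a variable with expectation at most $Cn\epsilon/\lambda_0^2$.

Write $\bar\rho_B=a_B\Xi_B+\mathcal P_B\bar\rho_B$ and $d_B=\mathrm{diag}(d_i)_{i\in B}$. Then
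$$\bar G_B=D_B-d_BD_B\Xi_B-d_B^{1/2}\mathcal P_B\bar\rho_B.$$
Replacing $d_B$ in the middle term by a scalar in $\mathcal J$ makes an error of norm at most $\epsilon\lambda_0^{-1/2}\|\bar\rho_B\|_F$. Also $\mathrm E\sum_B\|\bar\rho_B\|_F^2\le Cn$. Thus, outside an event of vanishing probability, the squared distances of the $\bar G_B$ from the column spaces of the $D_B$ have a sum whose expectation is at most $Cn\epsilon/\lambda_0^2$.

*Step 3: identification of the limit.* Since $\mathbf G$ is independent of $(\mathbf V,\Pi)$,
$$D_B^\top\bar G_B=\mathrm E(D_B^\top G_B\mid\mathcal F)=|B|I_s+O_P(\sqrt n).$$
The projection of $\bar G_B$ onto the columns of $D_B$ therefore contributes
$$\frac1n\bar G_B^\top D_B(D_B^\top D_B)^{-1}D_B^\top\bar G_B\xrightarrow{P}F(\mathcal J)\Big\{I_s+\frac{\nu(\mathcal J)}{F(\mathcal J)}\Big\}^{-1}$$
to $n^{-1}\bar{\mathbf G}^\top\bar{\mathbf G}$. Where $d_i=0$ we have $\bar G_i=G_i$, and these indices contribute $(1-\gamma)_+I_s+o_P(1)$. There remain $n\{F((0,\lambda_0])+o_P(1)\}$ indices, and each satisfies $\mathrm E(\|\bar G_i\|^2\mid\mathbf V)\le s$.

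Let $\epsilon\downarrow0$ along nested partitions. By the differentiation theorem for measures, $\nu(\mathcal J)/F(\mathcal J)\to P$ almost everywhere with respect to $F$. Apply bounded convergence, and then let $\lambda_0\downarrow0$. This proves (a) for $0<\gamma<\infty$.

*Step 4: the endpoints.* If $\gamma=0$, all but $o(n)$ of the $d_i$ vanish, and (a) follows as in Step 3.

Let $\gamma=\infty$. Given $(\mathbf V,O)$, the vector $\mathrm{vec}(\mathbf V\Pi)$ is centered Gaussian with covariance
$$\mathcal K=\frac1r\sum_jt_j\Gamma_j\otimes z_jz_j^\top .$$
Here the $z_j$ are the columns of $\mathbf VO\,\mathrm{diag}(t_j^{-1/2})$, which are independent $N(0,I_n)$. With $\mathcal K_0=\mu(\mathbb R)\otimes I_n$,
$$\mathrm E\|\mathcal K-\mathcal K_0\|_F^2\le Cn^2/r+o(n)=o(n).$$
Now $\mathrm E(\mathrm{vec}\,\mathbf G\mid\mathcal F,O)=(I+\mathcal K)^{-1}\mathrm{vec}\,\mathbf D$. The resolvent identity and Jensen's inequality give
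$$\mathrm E\|\bar{\mathbf G}-\mathbf D\{I_s+\mu(\mathbb R)\}^{-1}\|_F^2=o(n).$$
Since $\mathbf D^\top\mathbf D/n\xrightarrow{P}I_s+\mu(\mathbb R)$, part (a) follows.

*Step 5: proof of (b).* By (a), for a general noise covariance $\Omega$, the Bayes squared error for $\mathbf V\Pi$ divided by $n$ tends to
$$\mathcal M(\Omega)=\mathrm{tr}\{\Omega-\Omega\Phi(\Omega)\Omega\}.$$
This is continuous in $\Omega$. Return to $\Omega=I_s$ and let $\chi$ be the norm in (b). It is also the norm of the conditional covariance of $\mathrm{vec}(\mathbf V\Pi)$.

Suppose we also observe $\mathbf D'=\mathbf V\Pi+\sqrt\kappa\,\mathbf G'$, where $\mathbf G'$ is an independent copy of $\mathbf G$. Given $\mathbf V$, the statistic $(\kappa\mathbf D+\mathbf D')/(\kappa+1)$ is sufficient, and its noise covariance is $\frac\kappa{\kappa+1}I_s$. On the other hand, linear prediction along the top eigenvector of the conditional covariance lowers the squared error by $\chi^2/(\chi+\kappa)\ge\chi-\kappa$. Hence
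$$\limsup_n\frac{\mathrm E\chi}n\le\mathcal M(I_s)-\mathcal M\Big(\frac\kappa{\kappa+1}I_s\Big).$$
Let $\kappa\to\infty$. □

**Proof of Theorem 2.1.** Condition on $\mathcal D=(\mathbf X,\mathbf Z,\mathbf T,\mathbf W_{II})$, which is independent of $(\boldsymbol\varepsilon,\mathbf U_I)$. Approximating $\alpha$ by a function constant on each $\mathcal T_k$ gives

$$\big\|Q^\top(Z_i^\top\alpha(T_i))_{i\le n}\big\|^2\le CL^{-2}\sum_i\|Z_i\|^2=o_P(1).\tag{6.9}$$

Deleting this term changes the conditional law of the rotated data by $o_P(1)$ in total variation. We may therefore assume that
$$y_i=x_i^\top\beta_I+\varepsilon_i',\qquad w_i=x_i+U_i',$$
where $x_i=\mathbf X_I^\top Qu_i$ is fixed and the $(\varepsilon_i',U_i')$ are independent copies of $(\varepsilon,U_I)$. By passing to subsequences, we may also assume that $A_n=\sum_ix_ix_i^\top/n'\to A$.

In this proof, $v$ and $N_-$ are evaluated at $\theta_n$. Put
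$$\Lambda_B=\langle x_ix_i^\top\rangle_B,\qquad\Omega_B=\Lambda_B+N_-,\qquad J_B=(\Lambda_B,\ \beta_I/v),$$

$$R_n=\Big(\sum_B\omega_B\Omega_B^{-1}\Big)^{-1}-N_-.\tag{6.10}$$

We have $0\preceq R_n\preceq A_n$, the upper bound by convexity of the matrix inverse. Define $\mathcal I_n$ like $\hat{\mathcal I}$, using $J_B$, $\Omega_B$ and $v$. Since $J_Bh=\Omega_Bh_1+(h_2\beta_I/v-N_-h_1)$, we get $\mathcal I_n=\mathcal I(R_n)+o(1)$. Its eigenvalues are bounded away from zero and infinity by Lemma 6.1. The matrices
$$\Omega_B^{-1}J_B=(I_s,0)+\Omega_B^{-1}(-N_-,\ \beta_I/v)$$
are uniformly bounded.

The sample second moments of $(y_i,w_i)$ in block $B$ have variances at most $C(1+\|\Lambda_B\|)/|B|$. Also $\sum_B\|\Lambda_B\|\le CK$. So, uniformly in $B$, these moments are within $O_P(K/\sqrt n)$ of their means.

Let $\psi_B(\theta)=\langle\Delta_i(\theta)e_i(\theta)\rangle_B$ and $\psi_0(\theta)=\sum_ie_i(\theta)^2/n'-v(\theta)$. Both are affine in the sample moments, with coefficients smooth in $\theta$. Direct calculation gives
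$$\mathrm E\psi_B(\theta_n+h)=-J_Bh+O(K\|h\|^2),\qquad\mathrm E\psi_0(\theta_n+h)=-h_2+O(\|h\|^2).$$
The delta method gives $\tilde\theta-\theta_n=O_P(n^{-1/2})$. Thus, uniformly in $B$,
$$\psi_B(\tilde\theta)=\psi_B(\theta_n)-J_B(\tilde\theta-\theta_n)+O_P(K/n)=O_P(K/\sqrt n),\qquad\hat\Omega_B-\Omega_B=O_P(K/\sqrt n).$$
In particular, $\hat{\mathcal I}-\mathcal I_n=o_P(1)$. Define
$$\mathcal S(\theta)=\frac1v\sum_B\omega_BJ_B^\top\Omega_B^{-1}\psi_B(\theta)+\Big(0,\dots,0,\frac{\psi_0(\theta)}{2v^2}\Big)^\top.$$
Since $\psi_0(\tilde\theta)=0$, the vector multiplying $\hat{\mathcal I}^{-1}$ in (2.1) equals
$$\mathcal S(\tilde\theta)+O_P(K^2/n)=\mathcal S(\theta_n)-\mathcal I_n(\tilde\theta-\theta_n)+o_P(n^{-1/2}).$$
It follows that $\hat\theta-\theta_n=\mathcal I_n^{-1}\mathcal S(\theta_n)+o_P(n^{-1/2})$.

At $\theta_n$, the $e_i$ are independent $N(0,v)$ and are independent of the $\Delta_i\sim N(x_i,N_-)$. Given the $\Delta_i$, the first term of $\sqrt{n'}\mathcal S(\theta_n)$ is normal, and its covariance is the first term of $\mathcal I_n$ up to $o_P(1)$. It depends only on a projection of $(e_i)$ of rank at most $s+1$. Removing that projection changes $\sum_ie_i^2$ by $O_P(1)$. The second term is therefore asymptotically independent of the first, and its last coordinate has limit $N(0,1/(2v^2))$.

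By Lemma 6.1, $\hat\Psi=\Psi(R_n)+o_P(1)$. Moreover, for every bounded continuous $\ell$,

$$\mathrm E[\ell\{\sqrt n(\hat\beta_I-\beta_I)\}\mid\mathcal D]-\ell^*\{\Psi(R_n)\}\xrightarrow{P}0.\tag{6.11}$$

Since $R_n$ is a function of $\mathcal D$ and $R_n\preceq A_n$, the claims about $\hat\beta_I$ follow. The argument did not use $K\to\infty$. For $K=1$ the update in (2.1) vanishes and $R_n=A_n$, which gives the claim about $\tilde\beta_I$. □

**Proof of Theorem 2.2.** *Part (i).* Take $\alpha=0$ and $M=0$, and fix the law of $(Z,T)$. Then $(Z,T)$ is independent of the other variables and carries no information.

*Step 1: the prior.* If $\mu\neq0$, let $H'$ be $\mathrm{tr}\,\mu$ normalized to a probability measure; otherwise let $H'=H$. Fix $\eta\in(0,1)$ and put $H^\eta=(1-\eta)H+\eta H'$. The density $d\mu/dH^\eta$ is bounded. Take for $(t_j)$ a typical realization of an independent sample from $H^\eta$, and set
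$$\Gamma_j=t_j^{-1}\frac{d\mu}{dH^\eta}(t_j).$$
Then (6.4) holds with limits $H^\eta$ and $\mu$. Draw $(\Sigma_V,\Pi)$ from (6.5), and put $\Omega=N_-+R_0$.

For fixed $h$, write $b_n=h_1/\sqrt n$ and $\tau_n=h_2/\sqrt n$. Consider the model with
$$\beta_I=\beta_0+b_n,\qquad\sigma_n^2=\sigma_0^2+\tau_n,\qquad W_{II}=V\sim N(0,\Sigma_V),$$
$$X_I=(I_s+\beta_0b_n^\top/v)^{-1}(\Pi^\top V+\xi),\qquad\xi\sim N(0,\ R_0-\tau_n\beta_0\beta_0^\top/v^2),$$
where $V,\xi,\varepsilon,U_I$ are independent. Together with $\Sigma_{22}=\Sigma_V-I_r$, this determines $\Sigma_1$. Under the prior, $(\Sigma_{11},H_n,\mu_n)\to(A,H^\eta,\mu)$ in probability.

We check that these designs satisfy (C4). Some sequence of the given type has $\Sigma_1\succeq3cI_p$. Hence $H$ and $\mu$ are supported in $[1+3c,C]$, and taking Schur complements gives
$$A-2cI_s-\int\frac{t\,d\mu(t)}{t-1-2c}\succeq0.$$
With prior probability tending to one, it follows that
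$$\Sigma_{11}-cI_s-\int\frac{t\,d\mu_n(t)}{t-1-c}\succeq0,$$
which says that $\Sigma_1\succeq cI_p$. The upper bound on $\Sigma_1$ follows from its diagonal blocks. These constants do not depend on $\eta$ or $h$.

*Step 2: the likelihood.* Transform the observations by the fixed invertible map
$$e=Y-W_I^\top\beta_0,\qquad D=W_I+\beta_0e/v.$$
Put $e^0=\varepsilon-U_I^\top\beta_0$ and $\zeta=U_I+\beta_0e^0/v$. Then
$$e=b_n^\top X_I+e^0,\qquad D=\Pi^\top V+\xi+\zeta,$$
$$\mathrm{Var}(e^0)=v+\tau_n,\quad\mathrm{Cov}(\zeta,e^0)=\tau_n\beta_0/v,\quad\mathrm{Cov}(\zeta)=N_-+\tau_n\beta_0\beta_0^\top/v^2.$$
Thus $\xi+\zeta\sim N(0,\Omega)$ for every $h$. With $G=\Omega^{-1}(\xi+\zeta)$, the joint law of the prior draw and $(\mathbf V,\mathbf D,\mathbf G)$ is that of Lemma 6.3. It does not depend on $h$.

Given the prior draw and $(\mathbf V,\mathbf D)$, Gaussian conditioning shows that $\mathbf e$ is normal. Its covariance is $\{v+\tau_n+O(n^{-1})\}I_n$, and its mean is
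$$n^{-1/2}(\mathbf Dh_1+\mathbf Gl_h)$$
up to a vector of norm $O(n^{-1})(\|\mathbf D\|_F+\|\mathbf G\|_F)=o_P(1)$. Both remainders are negligible in total variation.

Now average over the prior. Given $\mathcal F$, the mean contains the random shift $a=n^{-1/2}(\mathbf G-\bar{\mathbf G})l_h$, and $\mathrm E\|a\|^2=O(1)$. If $a'$ is a conditionally independent copy, Lemma 6.3(b) gives
$$\mathrm E\{(a^\top a')^2\mid\mathcal F\}\le\|\mathrm{Cov}(a\mid\mathcal F)\|\ \mathrm E(\|a\|^2\mid\mathcal F)=o_P(1).$$
Condition the mixing law on $\|a\|\le\kappa$. The chi-square divergence of the resulting mixture from the normal law without the shift is
$$\mathrm E\big[\exp\{a^\top a'/(v+\tau_n)\}\ \big|\ \mathcal F,\ \|a\|\le\kappa,\ \|a'\|\le\kappa\big]-1 .$$
This is $o_P(1)$ on the event $\Pr(\|a\|\le\kappa\mid\mathcal F)\ge1/2$. By Markov's inequality, the truncation and the complement of that event cost at most $C/\kappa^2$ in total variation. Let $n\to\infty$ and then $\kappa\to\infty$.

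For each $h$, the prior mixture is therefore within $o(1)$ in total variation of the experiment in which $(\mathbf V,\mathbf D)$ keeps its law and

$$\mathbf e\mid\mathcal F\sim N\big(n^{-1/2}(\mathbf Dh_1+\bar{\mathbf G}l_h),\ (v+h_2/\sqrt n)I_n\big).\tag{6.12}$$

*Step 3: the risk.* We have
$$\frac{\mathbf D^\top\mathbf D}n\xrightarrow{P}A+N_-,\qquad\frac{\mathbf D^\top\bar{\mathbf G}}n\xrightarrow{P}I_s,\qquad\frac{\bar{\mathbf G}^\top\bar{\mathbf G}}n\xrightarrow{P}\Phi^\eta(\Omega).$$
The second limit holds because $\mathbf D^\top\mathbf G/n\to I_s$ in $L^1$. The third is Lemma 6.3(a). Hence the normal regression (6.12) is locally asymptotically normal with information $\mathcal I(R_\gamma^\eta)$, where $R^\eta_\gamma$ is (2.5) computed from $H^\eta$. Jensen's inequality and (6.2) give $R_0\preceq R_\gamma^\eta\preceq A$, so Lemma 6.1 applies.

The local asymptotic minimax theorem [23, Theorem 3.11.5] gives
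$$\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}\mathrm E_h\,\ell\{\sqrt n(\check\beta_I-\beta_0)-h_1\}\ge\ell^*\{\Psi(R_\gamma^\eta)\}.$$
Since $\ell$ is bounded, the same holds for the prior mixtures, even after prior events of vanishing probability are deleted. As $\eta\downarrow0$, the right side tends to $\ell^*\{\Psi(R_\gamma)\}$. This is Lemma 6.2(c) for $\gamma<\infty$, and for $\gamma=\infty$ there is no dependence on $\eta$.

Fix a metric for weak convergence. For each $k$ and all sufficiently large $n$, there is thus a single model with the following properties:

- It satisfies (C4), with constants that do not depend on $k$.
- Its $(\Sigma_{11},H_n,\mu_n,\theta_n)$ lies within $1/k$ of $(A,H,\mu,\theta_0)$.
- The risk of $\check\beta_I$ under it is at least $\ell^*\{\Psi(R_\gamma)\}-1/k$.

A diagonal choice proves (i).

*Part (ii).* The bound (6.9) also holds for $M(T_i)Z_i$ in Frobenius norm. Since $\Sigma_1\succeq cI_p$, we may assume, at a cost $o(1)$ in total variation, that the $n'$ rows of $Q^\top\mathbf X$ are independent $N(0,\Sigma_1)$. In particular, (C3) holds. The function $\ell^*$ is continuous, and it is increasing by Anderson's lemma. By (6.11), it therefore suffices to show that
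$$R_n\preceq R_\gamma+o_P(1).$$
For $\gamma=\infty$ this follows from $R_n\preceq A_n$.

Let $\gamma<\infty$. Apply Lemma 6.2(a) with sample size $n'$, $\mathbf V=Q^\top\mathbf W_{II}$ and $\mathbf D=Q^\top\mathbf X_I$. It gives
$$\frac1{n'}\sum_i(x_ix_i^\top+N_-)\delta_{d_i}\to\nu+\Omega F,\qquad\Omega=N_-+R_0.$$
Fix $x\in\mathbb R^s$, a bounded Lipschitz function $a$, and $\epsilon>0$. With probability tending to one, at most $C/\epsilon$ blocks contain eigenvalues more than $\epsilon$ apart. Their total weight vanishes because $K\to\infty$. Put $a_B=0$ on these blocks. On every other block, put $a_B=a(d_i)$ for one $i\in B$. Then
$$\begin{aligned}\sum_B\omega_Bx^\top\Omega_B^{-1}x&\ge\sum_B\omega_B(2x^\top a_B-a_B^\top\Omega_Ba_B)\\&\ge2x^\top\!\int a\,dF-\int a^\top d(\nu+\Omega F)\,a-C\epsilon-o_P(1).\end{aligned}$$
The last step uses the fact that the exceptional blocks would contribute nonnegatively to the quadratic term. Let $\epsilon\downarrow0$ and apply (6.3). The matrices are bounded and $s$ is fixed, so
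$$(N_-+R_n)^{-1}\succeq\Phi(\Omega)-o_P(1).$$
Inverting gives the required inequality. □

**Proof of Corollary 2.3.** The cases $\gamma=0$ and $\gamma=\infty$ follow from the definitions and the monotonicity of $\Psi$. Let $0<\gamma<\infty$ and $\Omega=N_-+R_0$. Since $\int P\,dF\preceq\mu(\mathbb R)$, Jensen's inequality gives
$$(A+N_-)^{-1}\preceq\Phi(\Omega)\preceq\Omega^{-1}.$$
Thus $0\prec R_0\preceq R_\gamma\preceq A$. If $\mu\ne0$, then $P\ne0$ on a set of positive $F$-measure, so $R_\gamma\ne R_0$.

For $y\in\mathbb R^s$, take $x=(A+N_-)y$ in (6.3), and take $a(\lambda)=\{1-\epsilon(\lambda-\bar\lambda)\}y$ on the supports of $F$ and $\nu$. By (6.2),
$$x^\top\Phi(\Omega)x\ge x^\top(A+N_-)^{-1}x+2\epsilon\,y^\top\Big(\int t\,d\mu\Big)y-O(\epsilon^2).$$
For small $\epsilon>0$, the right side exceeds its first term whenever $\mu(\mathbb R)y\ne0$. Hence $R_\gamma\ne A$ if $\mu\ne0$, and $R_\gamma\prec A$ if $\mu(\mathbb R)\succ0$. The conclusions follow from (2.2). □
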